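# Limits of Fractional Moments on Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit arms can be compared through the fractional moments $E(R_i-R_j)_+^\beta$ of their reward differences. We bound how good an arm any rule can select from these quantities. For two arms and one exponent $\beta<1$ we find the best possible accuracy exactly. The same constant gives the least expected loss for every number of arms, within a factor of two. For any finite set of exponents other than 1, we construct a better arm that is hidden among $n-1$ identical arms, so that no rule improves on a random guess. Its advantage is optimal up to polynomial factors. The construction also determines, up to logarithms, the sample complexity of learning from noisy moments with a continuum of exponents.

## 1 INTRODUCTION

A bandit algorithm compresses its rewards into a few statistics and acts on them. The choice of statistics can limit the algorithm however long it runs.

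Consider $n\ge2$ arms with independent rewards $R_i\in[0,1]$ and means $\mu_i$. Let $\mu^*=\max_i\mu_i$. The *loss* of arm $i$ is $\mu^*-\mu_i$, and the arm is $\epsilon$-optimal if its loss is below $\epsilon$. The Median Elimination Algorithm of [Even-Dar et al., 2006] finds such an arm with probability $1-\delta$ in $O(n\epsilon^{-2}\ln(1/\delta))$ pulls. [Mannor & Tsitsiklis, 2004] showed that this is optimal.

[Narayanan & Ravindran, 2011] proposed acting on estimates of
$$A_{ij}(\beta)=E(R_i-R_j)_+^\beta,\qquad i\ne j,$$
through the scores $A_i=\prod_{j\ne i}A_{ij}$. They argue for $\epsilon$-optimality with binary rewards and $\beta$ in an instance-dependent range around 1, and for $O(n)$ sample complexity. Their experiments use $\beta=0.85$. They also suggest that fractional moments carry the information in the integral moments. We ask how much they carry about the best mean when the product is replaced by the best possible rule.

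The closest analytic work concerns a single measure. Approximating $z$ by other powers is the classical Müntz problem [Borwein & Erdélyi, 1995]. [Brown & Grabovsky, 2024] found the arcsine exponent for extrapolating a completely monotone function from one interval, and that exponent reappears in Section 4. Our use there of duality and bounded analytic functions follows [Polyanskiy et al., 2017]. On the decision side, we use the maximal lotteries of [Fishburn, 1984], whose loss in mean utility under Bradley–Terry comparisons is studied in [Gölz et al., 2025].

In a bandit problem the laws of the differences $R_i-R_j$ cannot be chosen separately, because the arms are independent. Our two main ingredients address this. One is a sharp inequality for independent variables. The other is a deconvolution that changes an arm's mean while preserving all its comparisons. To our knowledge both are new, as are the resulting bounds.

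Section 2 states the results. Section 3 treats exact moments and Section 4 noisy ones. Examples and open questions follow in Sections 5 and 6.

## 2 MOMENT RULES & MOTIVATION

Fix a set $S\subset(0,\infty)$ of exponents. A *moment rule* receives the exact values $A_{ij}(\beta)$ for $i\ne j$ and $\beta\in S$, and returns an arm, possibly at random. A method that succeeds whenever its moment estimates are accurate enough must succeed on the exact values. Lower bounds for moment rules therefore apply to all such methods, at every sample size.

A *hidden arm of advantage* $\Delta$ is a pair of laws $P,Q$ on $[0,1]$ such that independent $X,X'\sim P$ and $Y\sim Q$ satisfy $EY-EX=\Delta>0$ and
$$E(Y-X)_+^\beta=E(X-Y)_+^\beta=E(X-X')_+^\beta\qquad\forall\beta\in S.$$
Place one arm $Q$ among $n-1$ arms $P$. The rule's input does not depend on the placement. So for some placement, the rule finds a $\Delta$-optimal arm with probability at most $1/n$, and its expected loss is at least $(1-1/n)\Delta$.

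For $0<\beta<1$ define
$$w(x)=\frac{x^\beta}{x^\beta+(1-x)^\beta},\qquad G(\beta)=\max_{0\le x\le1}\{w(x)-x\}.$$
Let $\gamma=\max_{0<x<1}x(1-x)\ln\frac{x}{1-x}\approx0.2239$.

**Result 1 (one exponent).** Let $S=\{\beta\}$ with $0<\beta<1$, and write $G=G(\beta)$.

- (a) For every $n$ and every moment rule, some instance with rewards $R_i\in\{0,r_i\}$ forces loss $G$ with probability at least $1/2$.
- (b) For $n=2$, greedy selection on $A_i$ has loss at most $G$ on every instance.
- (c) For every $n$, some moment rule has expected loss at most $G$ on every instance.
- (d) As $\beta\uparrow1$, we have $G\sim\gamma(1-\beta)$, and there is a hidden arm of advantage $(1-o(1))G$.

**Result 2 (finitely many exponents).** Let $S=\{\beta_1,\dots,\beta_k\}$ with $1\notin S$. Put
$$\Pi=\prod_j\frac{|1-\beta_j|}{1+\beta_j},\qquad \Sigma=1+\sum_j\beta_j .$$
Some deterministic moment rule has loss at most $2\Pi$ on every instance. Conversely, for an absolute constant $C$, there is a hidden arm of advantage at least
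$$\frac{\Pi}{Ck^{3/2}\,(\Sigma\ln(2\Sigma)+\ln k)}.$$

Thus the success probability falls from 1 to $1/n$ within a polynomial window around $\Pi$, a quantity that can be exponentially small in $k$.

Exact moments on a whole interval of exponents determine $A_{ij}(1)$ by analyticity. The question then becomes one of cost. A *duel* $(i,j,\beta)$, with $i\ne j$, draws fresh rewards and reveals only a bit that equals 1 with probability $(R_i-R_j)_+^\beta$. The law of this bit depends on the arms only through $A_{ij}(\beta)$. Let $N$ be the least budget of adaptively chosen duels, with $\beta\in S$, that finds an $\epsilon$-optimal arm with probability $1-\delta$ on every instance.

**Result 3 (a continuum of exponents).** Let $a,b\in[0,1)$, not both zero, and put
$$S=\{\beta>0:\beta\le b\text{ or }a\beta\ge1\},\qquad p=\frac{\pi}{\arcsin\frac{a+b}{1+ab}}.$$
There are $c,C,\epsilon_0>0$, depending only on $a,b$, such that for $\epsilon<\epsilon_0$ and $\delta<1/4$,
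$$\frac{c\,n\,\epsilon^{-p}}{\ln^{3p/2}(1/\epsilon)}\ln\frac1{4\delta}\ \le\ N\ \le\ C\,n\,\epsilon^{-p}\ln\frac1\delta .$$

## 3 OPTIMALITY

### 3.1 AN INEQUALITY FOR INDEPENDENT REWARDS

Let $0<\beta<1$ and $\phi(z)=\operatorname{sgn}(z)|z|^\beta$. We show that for independent $X,Y\in[0,1]$,
$$E\phi(Y-X)\le0\quad\Longrightarrow\quad EY-EX\le G. \tag{1}$$

Let $G'$ be the largest value of $EY-EX$ under the constraint. It is attained by weak compactness. Suppose $G'>G$.

Every maximizer has $E\phi(Y-X)=0$. Otherwise we could move a little mass of $Y$ to 1, or of $X$ to 0.

By the Fenchel–Carathéodory theorem, each point in the convex hull of a connected planar set is a mixture of two of its points. Apply this to the curve $y\mapsto(y,E\phi(y-X))$, and then likewise for $X$. We obtain a maximizer in which each variable has at most two atoms. The extreme atoms are 0 and 1, since otherwise an affine stretch would increase $EY-EX$.

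The difference $Y-X$ takes both signs. So either one variable has atoms at both 0 and 1, or the two variables are, in some order,
$$U\in\{0,1-t\},\qquad V\in\{s,1\},\qquad m=1-s-t>0,$$
with $s,t>0$ and all four atoms present. Put $u=\Pr(U=0)/\Pr(U=1-t)$ and $v=\Pr(V=1)/\Pr(V=s)$. For every function $f$,
$$(1+u)(1+v)\,Ef(V-U)=f(-m)+uf(s)+vf(t)+uvf(1). \tag{2}$$
The constraint becomes
$$m^\beta=us^\beta+vt^\beta+uv. \tag{3}$$

#### 3.1.1 Case $Y=U$, $X=V$

In this case we also allow $s$, $t$ or $v$ to vanish. Let $\chi(\ell)=m^{1-\beta}\ell^\beta-\ell$. By (2) and (3),
$$(1+u)(1+v)G'=u\chi(s)+v\chi(t)+uv\chi(1).$$
We have $\chi(1)\le0$. For $\ell\in\{s,t\}$, the bound $w(x)-x\le G$ at $x=\ell/(\ell+m)$ gives
$$\chi(\ell)\le G(\ell+m)\big(1+(\ell/m)^\beta\big)\le G\big(1+(\ell/m)^\beta\big).$$
Using (3) again, $(1+u)(1+v)G'\le G(u+v+1)$. This contradicts $G'>G$.

#### 3.1.2 Case of a variable with atoms at 0 and 1

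The map $(X,Y)\mapsto(1-Y,1-X)$ preserves $Y-X$. So we may assume $Y$ is Bernoulli with mean $q\in(0,1)$. The function
$$h(x)=E\phi(Y-x)=q(1-x)^\beta-(1-q)x^\beta$$
is first convex and then concave. Its convex envelope therefore equals $h$ on some interval $[0,x_0]$ and is the chord on $[x_0,1]$.

Hence $X$ can be replaced by a variable of the same mean, supported in some $\{s,1\}$ with $s<1$, without increasing $Eh(X)$. The new pair is a maximizer of the form in Section 3.1.1, with $t=0$, which was excluded.

#### 3.1.3 Case $Y=V$, $X=U$

Here $(u,v,s,t)$ is an interior point of the parameter set. It maximizes $(1+u)(1+v)(EY-EX-G')$ subject to (3), and this constraint has a nonzero derivative in $u$. So there is a multiplier $\lambda$ for which
$$\mathcal L=g(-m)+ug(s)+vg(t)+uvg(1),\qquad g(z)=z-G'-\lambda\phi(z),$$
is stationary. Its Hessian is negative semidefinite on the tangent hyperplane of (3).

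Stationarity gives
$$ug'(s)=vg'(t)=-g'(-m),\qquad g(s)+vg(1)=0.$$
The first relation says $1+u=\lambda(\phi'(m)+u\phi'(s))$, so $\lambda>0$. Thus $g$ is strictly convex on $[0,1]$, with $g(0)<0$. If $g(1)\le0$, then $g(s)<0$, contrary to the second relation. Hence $g(1)>0$.

Restrict the Hessian to the directions $\partial_u$, $\partial_v$ and $\partial_s-\partial_t$, all of which keep $m$ fixed. With $H=ug''(s)+vg''(t)>0$, we get
$$\begin{pmatrix}0&g(1)&g'(s)\\ g(1)&0&-g'(t)\\ g'(s)&-g'(t)&H\end{pmatrix}.$$
The trace is positive. The determinant is $-2g(1)g'(s)g'(t)-Hg(1)^2$, which is negative because $g'(s)g'(t)\ge0$. So two eigenvalues are positive. A plane on which the Hessian is positive definite meets the tangent hyperplane in a nonzero vector. This last contradiction proves (1).

### 3.2 $\epsilon$-OPTIMALITY WITH ONE EXPONENT

Let $x$ attain $G$. Make arm 1 Bernoulli with mean $w(x)$ and every other arm constant at $x$. For $j\ne1$,
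$$A_{1j}=w(x)(1-x)^\beta=(1-w(x))x^\beta=A_{j1},$$
so the matrix is symmetric. Replacing every $R_i$ by $1-R_i$ transposes the matrix and thus leaves it unchanged. Arm 1 is better than the others by $G$ in the first instance and worse by $G$ in the second. This proves (a).

For two arms, $A_1-A_2=E\phi(R_1-R_2)$, so (b) follows from (1).

For general $n$, the minimax theorem gives a probability vector $(q_i)$ with $\sum_iq_i(A_{ij}-A_{ji})\ge0$ for every $j$, the term $i=j$ being zero. Let $X$ follow the corresponding mixture of arms, and let $Y$ be an independent reward from a best arm. Then (1) gives $\mu^*-\sum_iq_i\mu_i\le G$, which is (c).

For (d), note that $|\partial_\beta w|=w(1-w)\left|\ln\frac w{1-w}\right|/\beta\le\gamma/\beta$. Integrating gives $G\le\gamma\ln(1/\beta)$.

Let $q$ attain $\gamma$, and let $X,X'$ be independent with law
$$P_\theta=(1-\theta)\,\mathrm{Bernoulli}(q)+\theta\,\mathrm{Uniform}[0,1].$$
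Let $y=y(\beta,\theta)$ solve $E\phi(y-X)=0$, and put $F(\beta,\theta)=E|X-y|^\beta-E|X-X'|^\beta$. For $\beta<1$,
$$F(\beta,0)=2q(1-q)\big(y^\beta+(1-y)^\beta-1\big)>0.$$
For $\theta>0$ we have $y(1,\theta)=EX$, and Jensen's inequality gives $F(1,\theta)<0$. By continuity, $F(\beta,\cdot)$ has a root $\theta(\beta)$ that tends to 0 as $\beta\uparrow1$. At this root, $P_\theta$ and the point mass at $y$ satisfy the moment equalities of a hidden arm.

By the implicit function theorem, $y$ is smooth near $(1,0)$. At $\theta=0$ it satisfies $\beta\ln\frac y{1-y}=\ln\frac q{1-q}$, so $\partial_\beta y(1,0)=-\gamma$. The advantage is therefore
$$y(\beta,\theta(\beta))-y(1,\theta(\beta))=(\gamma+o(1))(1-\beta).$$
By (1) it is at most $G\le\gamma\ln(1/\beta)$. This proves (d) and completes Result 1.

### 3.3 MÜNTZ BOUNDS

We collect three standard tools. Below, $\|\nu\|$ is the total variation norm of a real signed measure.

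**Newman's Inequality** [Newman, 1976] If $g$ is a linear combination of positive powers of $z$ whose exponents sum to $\Sigma$, then $\sup_{(0,1]}|zg'(z)|\le11\Sigma\sup_{[0,1]}|g|$. Rescaling and Grönwall's inequality give
$$\sup_{[0,r]}|g|\le r^{11\Sigma}\sup_{[0,1]}|g|\qquad(r\ge1). \tag{4}$$

**Measures with Prescribed Moments** Let $0<\eta\le1$. Let $B$ be analytic on $\operatorname{Re}\zeta>-\eta$, real on the real axis, and bounded by 1. Put $f(\zeta)=2\sqrt\eta\,B(\zeta)\zeta/(\zeta+2)^2$. On each vertical line, $|f(x+iy)|^2\le4\eta/(1+y^2)$. The Paley–Wiener theorem gives a real $h$ with $\|h\|_2^2\le2\eta$ and
$$f(\zeta)=\int_0^\infty e^{-\zeta t}e^{-\eta t}h(t)\,dt.$$
Let $\nu_0$ be the image of $e^{-\eta t}h(t)\,dt$ under $z=e^{-t}$. It lives on $(0,1]$, and $\|\nu_0\|\le1$ by Cauchy–Schwarz. Evaluating $f$ gives
$$\int d\nu_0=0,\qquad \int z\,d\nu_0=\tfrac29\sqrt\eta\,B(1),\qquad \Big|\int z^\beta d\nu_0\Big|\le|B(\beta)|\quad(\beta>0). \tag{5}$$

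**Distance from the Identity** For $S$ as in Result 2, let $D=\min_{c_j}\sup_{[0,1]}|z-\sum_jc_jz^{\beta_j}|$. Define $B_\eta(\zeta)=\prod_j\frac{\zeta-\beta_j}{\zeta+\beta_j+2\eta}$. For $0<z\le1$, the integral
$$\frac1\pi\int_{-\infty}^\infty\frac{B_0(1)}{B_0(iy)}\,\frac{z^{iy}\,dy}{1+y^2}$$
has modulus at most $\Pi$. By residues in the right half-plane, it equals $z$ minus a real combination of the $z^{\beta_j}$. Hence $D\le\Pi$.

Next apply (5) to $B_\eta$ with $\eta=1/(4k)$. The measure annihilates every $z^{\beta_j}$, and $|B_\eta(1)|\ge e^{-1/2}\Pi$. Together these give
$$\frac{\Pi}{15\sqrt k}\le D\le\Pi. \tag{6}$$

### 3.4 HIDING AN ARM

Comparing a perturbed arm with an arm of law $P$ convolves the perturbation with the reflection of $P$. In general this destroys its vanishing moments. We choose $P$ so that the convolution can almost be undone.

Let $\kappa$ be a symmetric positive measure of mass $1/2$ on $[-1,1]$. Write $\kappa^j$ for its convolution powers, with $\kappa^0$ the unit mass at 0. Let $\nu$ be a signed measure with $|\nu|\le\kappa$, total mass zero, and first moment $\bar\nu>0$. For an integer $K\ge3$, put $Z=2-2^{1-K}$ and
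$$P=\frac1Z\sum_{j=0}^{K-1}\kappa^j,\qquad Q=P+\frac{\nu-\nu*\kappa}{2Z}.$$
Then $|Q-P|\le(\kappa+\kappa^2)/(2Z)\le P/2$. So both are probability laws, and their means differ by $\bar\nu/(4Z)$. The geometric sum telescopes:
$$(Q-P)*P=\frac{\nu-\nu*\kappa^K}{2Z^2}.$$

Map both laws into $[0,1]$ by $x\mapsto\frac12+\frac x{2K}$. The resulting arms have mean difference
$$\Delta\ge\frac{\bar\nu}{16K}. \tag{7}$$

Let $f(z)=(\pm z/(2K))_+^\beta$. Since $P$ is symmetric, the moment between two $P$ arms is $A^0=\int f\,d(P*P)$. The moment between the $Q$ arm and a $P$ arm is $A^1=\int f\,d(Q*P)$, where the sign in $f$ gives the order of the pair. Therefore
$$A^1-A^0=\frac1{2Z^2}\int Tf\,d\nu,\qquad Tf=f-f*\kappa^K. \tag{8}$$

### 3.5 $\epsilon$-OPTIMALITY WITH $k$ EXPONENTS

Take coefficients $c_j$ attaining $D$. Give arm 1 the score zero, and give arm $i\ne1$ the score $\sum_jc_j(A_{i1}(\beta_j)-A_{1i}(\beta_j))$. Each score is within $D$ of $\mu_i-\mu_1$. The arm with the highest score thus has loss at most $2D\le2\Pi$.

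For the lower bound we make (8) vanish exactly. Let $\mathcal V$ be the span of the $2k$ functions $(\pm z)_+^{\beta_j}$. Let $\mathcal W$ be the span of $\mathcal V$, $1$ and $z$, which has dimension $d=2k+2$. Write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$.

Choose $z_1,\dots,z_d\in[-1,1]$ to maximize the absolute evaluation determinant of a basis of $\mathcal W$. By Cramer's rule the Lagrange interpolants at these points are bounded by 1. So $\|h\|_\infty\le\sum_j|h(z_j)|$ for $h\in\mathcal W$. Let $\kappa$ put mass $1/(4d)$ at each $z_j$ and each $-z_j$, counted with multiplicity. Then
$$\|h\|_{L^1(\kappa)}\ge\frac{\|h\|_\infty}{4d}\qquad(h\in\mathcal W).$$

Let $K\ge3$ be the least integer with $2^K\ge8d(K+1)^{11\Sigma}$. Then $K=O(\Sigma\ln(2\Sigma)+\ln k)$.

Take any $g\in z+\mathcal V$ and any constant $c$. Since $g(0)=0$, we have $\|g-c\|_\infty\ge\|g\|_\infty/2$. Applying (4) on both sides of the origin,
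$$\|g*\kappa^K\|_{L^1(\kappa)}\le\tfrac12\,2^{-K}(K+1)^{11\Sigma}\|g\|_\infty\le\frac{\|g\|_\infty}{16d}.$$
As $\|g\|_\infty\ge D$, it follows that
$$\|Tg-c\|_{L^1(\kappa)}\ge\frac{\|g\|_\infty}{8d}-\frac{\|g\|_\infty}{16d}\ge\frac D{16d}.$$

By symmetry of $\kappa$, $Tz=(1-2^{-K})z$. So $z$ is at distance at least $D/(16d)$ from the subspace $T\mathcal V+\mathbb R$ of $L^1(\kappa)$. By $L^1$–$L^\infty$ duality, some $\nu$ with $|\nu|\le\kappa$ annihilates this subspace and has $\bar\nu\ge D/(16d)$.

This $\nu$ has total mass zero, and it makes (8) vanish for both signs and every $\beta\in S$. By (7) we have a hidden arm of advantage at least $D/(256dK)$. With (6), this proves Result 2.

## 4 SAMPLE COMPLEXITY

Let $S$ and $p$ be as in Result 3, and put $\omega=2/p\in(0,1)$. Constants in this section depend only on $a,b$. For $\eta\ge0$ define
$$\psi_\eta(\zeta)=\frac{a(\zeta+\eta)+(b+\eta)(1+a\eta)/(\zeta+\eta)}{1+ab+2a\eta}
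=1+\frac{(\zeta-b)(a\zeta-1)}{(\zeta+\eta)(1+ab+2a\eta)}.$$
The first form shows that $\psi_\eta$ maps $\operatorname{Re}\zeta>-\eta$ into the right half-plane. The second shows that $\psi_\eta\ge1$ on $S$. Also $\psi_\eta(1)=\frac{a+b}{1+ab}+O(\eta)$.

### 4.1 TWO-CONSTANTS BOUND

In the right half-plane, $\psi_0^{-1}([1,\infty))=S$. Off $S$, the function $\frac2\pi\operatorname{Re}\arcsin\psi_0$ is therefore bounded and harmonic. It tends to 1 on $S$ and to 0 on the imaginary axis away from the origin. At $\zeta=1$ it equals $\omega$.

Let $F$ be analytic and bounded by 1 in the right half-plane. The maximum principle for $\ln|F|$, which permits finitely many exceptional boundary points, gives
$$|F(1)|\le\Big(\sup_S|F|\Big)^\omega. \tag{9}$$

### 4.2 UPPER BOUND

Put $\xi=\epsilon/10$ and $M=\xi^{1-1/\omega}$. Consider the finite sums $\sum_jc_jz^{\beta_j}$ with $\beta_j\in S$ and $\sum_j|c_j|\le M$. By the Hahn–Banach theorem, the distance in $C[0,1]$ from $z$ to this convex set is
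$$\sup_{\|\nu\|\le1}\Big\{F(1)-M\sup_S|F|\Big\},\qquad F(\zeta)=\int_{(0,1]}z^\zeta d\nu.$$
By (9) this is at most $\sup_{t\ge0}(t^\omega-Mt)\le\xi$. Fix such a sum with error at most $2\xi$.

To simulate a pull of arm $i\ne1$, choose $j$ with probability $|c_j|/M$. Return $M\operatorname{sgn}(c_j)$ times the difference of the duels $(i,1,\beta_j)$ and $(1,i,\beta_j)$. Return zero with the remaining probability, and always for arm 1.

The simulated rewards lie in $[-M,M]$, and their means are within $2\xi$ of $\mu_i-\mu_1$. Median Elimination with accuracy $\epsilon/2$ then returns an arm of loss at most $\epsilon/2+4\xi<\epsilon$, with probability $1-\delta$. The number of duels is
$$O\big(nM^2\epsilon^{-2}\ln(1/\delta)\big)=O\big(n\epsilon^{-p}\ln(1/\delta)\big).$$

### 4.3 LOWER BOUND

For large $L$, put $\eta=1/L$, $\tau=2e^{-L}$ and
$$B(\zeta)=\frac{\cosh\big(\frac{2L}\pi\arccos\psi_\eta(\zeta)\big)}{\cosh L}.$$
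Cosine maps the strip $|\operatorname{Re}\theta|<\pi/2$ onto the right half-plane, identifying only $\theta$ and $-\theta$. Since $\cosh$ is even, $B$ is analytic and bounded by 1 on $\operatorname{Re}\zeta>-\eta$. On $S$ the arccosine is imaginary, so $|B|\le\tau$ there. Also $B(1)\ge ce^{-\omega L}$.

Take $\nu_0$ from (5) and put $\nu=\nu_0/8$. Form $\kappa$ by adding $|\nu|$, its reflection, and equal atoms at $\pm1$ that bring the mass to $1/2$. These atoms have mass at least $1/8$ each. Apply Section 3.4 with $K=\lceil2\log_2(1/\tau)\rceil$. By (5) and (7),
$$\Delta\ge cL^{-3/2}e^{-\omega L}. \tag{10}$$

Fix $\beta\in S$ and either sign in $f$. Since $K\ge3$, we have $P*P\ge Z^{-2}(\kappa+\kappa^{K+1})$. In particular $A^0\ge(2K)^{-\beta}/(8Z^2)$. Also $0\le f\le1$ on the support of $\kappa^{K+1}$. The two terms of (8) thus satisfy
$$\frac1{2Z^2}\Big|\int f\,d\nu\Big|\le\frac{(2K)^{-\beta}\tau}{16Z^2}\le\frac{\tau A^0}2,$$
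$$\frac1{2Z^2}\Big|\int f\,d(\nu*\kappa^K)\Big|\le\frac{\min(A^0,2^{-K})}2\le\frac{\tau\sqrt{A^0}}2.$$
Hence $|A^1-A^0|\le\tau\sqrt{A^0}$.

Symmetry gives $A^0\le1/2$, and $|Q-P|\le P/2$ gives $A^0/2\le A^1\le3/4$. The Kullback–Leibler divergence between the two duel outcomes therefore satisfies
$$\mathrm{kl}(A^0,A^1)\le\frac{(A^1-A^0)^2}{A^1(1-A^1)}\le8\tau^2. \tag{11}$$

Choose $L$ so that the right side of (10) equals $\epsilon$. Then $L=O(\ln(1/\epsilon))$ and $\tau^{-2}\ge c\,\epsilon^{-p}\ln^{-3p/2}(1/\epsilon)$.

We finish with the usual change of measure. Run a successful algorithm of budget $N$ on $n$ arms of law $P$. At least $n-1$ arms are returned with probability at most $1/2$. One of them, say $i$, takes part in at most $2N/(n-1)\le4N/n$ duels in expectation.

Replace arm $i$ by $Q$. It becomes the only $\epsilon$-optimal arm, so it is returned with probability at least $1-\delta$. Only duels involving $i$ change their law. The chain rule, data processing and (11) give
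$$\frac{32\tau^2N}n\ge\mathrm{kl}\big(\tfrac12,1-\delta\big)\ge\frac12\ln\frac1{4\delta}.$$
This proves Result 3.

## 5 EXAMPLES & RESULTS

Table 1 evaluates the formulas. At the exponent $0.85$ used by [Narayanan & Ravindran, 2011], no moment rule can guarantee a $0.036$-optimal arm with probability above $1/2$. Duels with all exponents up to $0.85$ remove this floor, at a cost of about $n\epsilon^{-3.09}$.

Table 1: Accuracy and sample complexity

| $b$ | Accuracy limit $G(b)$ for $S=\{b\}$ | Exponent $p$ for $S=(0,b]$ |
|---|---|---|
| 0.50 | 0.150 | 6 |
| 0.70 | 0.079 | 4.05 |
| 0.85 | 0.036 | 3.09 |
| 0.95 | 0.011 | 2.51 |

Greedy selection on the product score attains the best possible accuracy for two arms. With three arms it can lose almost the whole reward range, for every $\beta>0$. Take constant rewards $1-\xi$ and $1-\xi-\xi'$, and a third arm that is Bernoulli with mean $\xi$. Then
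$$A_1\le(\xi')^\beta,\qquad A_2=0,\qquad A_3\ge\xi^{2+2\beta}.$$
For small enough $\xi'$, arm 3 is selected and the loss is $1-2\xi$. The same holds for the empirical scores, with probability tending to 1 as all arms are sampled. So the $\epsilon$-optimality claim in Section 3.2 of that paper needs further hypotheses even at $\beta=1$. For $\beta<1$, the rule of Result 1(c) avoids this failure.

## 6 CONCLUSIONS & FUTURE WORK

With one exponent $\beta<1$, the accuracy limit for two arms is exactly $G(\beta)$. For any number of arms, the minimax expected loss lies between $G(\beta)/2$ and $G(\beta)$. It is asymptotic to $\gamma(1-\beta)$ as $n\to\infty$ and $\beta\uparrow1$. Every finite set of exponents omitting 1 leaves room for a hidden arm. Duels that avoid a neighbourhood of 1 can be linear in $n$, but they cannot reach the rate $\epsilon^{-2}$ available from raw rewards.

The exact constant for $n\ge3$ at fixed $\beta$ remains open, as does the exact constant for $\beta>1$. We have not closed the polynomial gap in Result 2 or the logarithmic gap in Result 3. Finally, hidden arms use the absence of comparisons between two pulls of the same arm, as in the original algorithm. Such comparisons do not affect Result 1(a), but they may change the dependence on $n$ in the other lower bounds.
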